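\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Cfree}{C^{\mathrm{free}}}
\newcommand{\Ccrn}{C^{\mathrm{crn}}}

\begin{document}
\title{The Price of Common Random Numbers on a Quantum Computer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that common random numbers can be manufactured for variational quantum algorithms, and we determine what they cost. Independent measurements can be assembled into a single infinitely differentiable random function, defined on the whole parameter space, whose mean is exactly the objective. With $n$ parameters and $N$ shots per evaluation, the mean-square error of its gradient can be made arbitrarily close to $e\,n^2/N$, against $n^2/N$ for the parameter-shift rule. We prove that the factor $e$ is asymptotically optimal among all unbiased constructions, including adaptive and nonlinear ones. For mixed derivatives of order $r$, the optimal factor is $r!\,e^r/r^r$. The random function is evaluated lazily, with a number of new shots proportional to the step length, and it approximates the objective uniformly together with its gradient and Hessian. Deterministic quasi-Newton methods can therefore be run on it without modification.
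\end{abstract}

\section{Introduction}

A quasi-Newton (QN) method for minimizing $\phi:\R^n\to\R$ learns curvature from the pairs
\[
s_k=x_{k+1}-x_k \quad\text{and}\quad y_k=g(x_{k+1})-g(x_k),
\]
where $g$ estimates $\nabla\phi$; see \cite[Chapter 6]{NW}. If the two estimates carry independent errors, then the error in $y_k$ does not shrink with $s_k$, and short steps reveal little. Stochastic QN methods usually avoid this through common random numbers (CRNs). They assume that
\begin{equation}\label{eq:sample}
\phi(x)=\E\,F(x,\xi)
\end{equation}
for a smooth \emph{sample function} $F(\cdot,\xi)$, and they compute both gradients with the same $\xi$; see the survey \cite{MR}. One may even freeze $\xi$ for a whole run and hand $F(\cdot,\xi)$ to a deterministic solver.

Menickelly, Wild, and Xie \cite{MWX} designed a QN method, Q-SASS, for problems where this is not possible. Their leading example comes from quantum computing, where the optimizer has no control over measurement outcomes. They infer that CRN-based methods cannot be used there.

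We examine that inference. A measurement cannot be replayed, but its outcome can be stored, and the optimizer chooses where to measure. \emph{Can a sample function be built from stored outcomes, and how many more measurements does this take than ordinary gradient estimation?}

\subsection{Motivation -- Variational Quantum Algorithms}

In a variational quantum algorithm, $\phi(x)$ is the mean outcome of one execution, or \emph{shot}, of a circuit with gate angles $x$. We scale outcomes to lie in $[-1,1]$. When each angle controls one Pauli rotation, $\phi$ is a trigonometric polynomial with frequencies in $\{-1,0,1\}^n$, and it obeys the parameter-shift rule \cite{Schuld}
\begin{equation}\label{eq:shift}
\partial_j\phi(x)=\tfrac12\left[\phi(x+\tfrac\pi2e_j)-\phi(x-\tfrac\pi2e_j)\right].
\end{equation}
With $N$ shots, this rule estimates $\nabla\phi(x)$ without bias and with mean-square error at most $n^2/N$. Shift rules extend to higher derivatives \cite{Mari} and to general generators \cite{Banchi}. Their optimality has been studied by convex duality \cite{Theis} and by Cram\'er--Rao bounds \cite{Coyle}. These results concern one point at a time, and independent estimates at different points do not fit together into a function.

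Some sample function certainly exists. Take one shot $Y$ at a uniformly random $\theta\in[0,2\pi]^n$ and let $F(x)=Y\prod_j(1+2\cos(x_j-\theta_j))$. This satisfies \eqref{eq:sample}, but its second moment is $3^n$. Global surrogates that recover the whole Fourier series \cite{Schreiber} are likewise exponentially expensive in general.

The closest earlier constructions are local. Fitted models \cite{Sung,Shaffer,KB} are biased and are rebuilt as the iterate moves. Lerch et al.\ \cite{Lerch} give efficient approximate surrogates on cubes of width $O(1/n)$ in the worst case and $O(1/\sqrt n)$ on average. Santos et al.\ \cite{Santos} reweight quasi-probability samples taken for reference angles, and obtain unbiased estimates that are reliable near those angles. We know of no earlier sample function for general circuits that is unbiased everywhere at polynomial cost per evaluation, and of no earlier lower bound that separates the cost of CRNs from the cost of gradient estimation.

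\subsection{Our Contributions}

We measure an estimator by the product of its expected number of shots and its worst-case mean-square error. For unbiased gradient estimates at a single point, the optimal product is $n^2$. Our main result, Theorem~\ref{thm:price}, shows that for gradients of a sample function the optimal product lies between
\[
e\,(n-1)^2\quad\text{and}\quad e\,n^2 .
\]
Thus CRNs are available on a quantum computer, and for large $n$ their price is a factor of exactly $e$. For mixed derivatives of order $r$ the factor is $r!\,e^r/r^r$, which is $e^2/2$ for second derivatives.

The construction also has the properties that a QN method needs. A step $s$ requires at most $N\sqrt n\,\|s\|$ new shots on average, and the gradient difference along it has mean-square error $O(n^3\|s\|^2/N)$. Both orders are optimal. The sample function is uniformly close to $\phi$ up to second derivatives, so an adaptive solver cannot overfit it.

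Several of our tools are borrowed. Reweighting samples from a randomized input is the likelihood-ratio method \cite{RS}. Sharing a Poisson process is a standard way to couple many distributions \cite{AS}. Undoing random perturbations of gates by signed weights is probabilistic error cancellation \cite{Temme}, and our weights come from a classical type of interpolation formula \cite[Chapter 11]{Boas}. The lower bound starts from the sequential Cram\'er--Rao argument \cite{Wolfowitz}. Its new step uses the fact that the gradient of a sample function can be integrated by parts. This lets us replace the usual score by any vector field with the same divergence, and we find one whose supremum norm is smaller by a factor tending to $\sqrt e$.

Section~\ref{sec:setting} defines the oracles, and Section~\ref{sec:algo} gives the construction. Section~\ref{sec:analysis} proves the upper and lower bounds and applies them to QN methods. Section~\ref{sec:conclusion} discusses limitations.

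\section{Problem Setting and Oracles}\label{sec:setting}

We make one assumption on the objective and one on the device.

\begin{assumption}\label{ass:band}
The objective $\phi:\R^n\to[-1,1]$ has the form $\phi(x)=\int e^{\ii\langle\omega,x\rangle}\,d\mu(\omega)$ for a finite complex measure $\mu$ on $[-1,1]^n$. We call such functions \emph{admissible}.
\end{assumption}

This includes the circuits behind \eqref{eq:shift}. After rescaling the parameters, it also includes every finite-dimensional circuit in which $x_j$ enters through gates $e^{-\ii x_jG}$ with $G$ Hermitian. Shared parameters and parameter-independent noise channels are allowed.

\begin{assumption}\label{ass:shot}
\textbf{Shot oracle.} A shot at $\theta\in\R^n$ returns $Y\in\{-1,1\}$ with mean $\phi(\theta)$, using fresh randomness. There is no other access to $\phi$.
\end{assumption}

An outcome in $[-1,1]$ can be rounded at random to $\pm1$ without changing its mean, so our construction covers such outcomes too. Both assumptions hold throughout. We write $\E_\phi$ when the objective needs to be displayed.

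In \eqref{eq:sample}, $F(x,\xi)$ depends only on $x$ and $\xi$, and not on which other points have been queried. To express this with shots, we let $\xi$ list the outcomes of all shots that might ever be needed. A shot is physically taken only when its outcome is first read.

\begin{definition}\label{def:table}
A \emph{table} is $\xi=(\zeta,Y_1,Y_2,\dots)$. The seed $\zeta$ has a law that does not depend on $\phi$, and it determines points $\theta_1,\theta_2,\ldots\in\R^n$. Given $\zeta$, the $Y_i$ are independent shots at the $\theta_i$.

A \emph{reading procedure} sees $\zeta$, uncovers entries $Y_i$ one at a time, stops, and outputs a vector. Each of its decisions may depend on everything it has seen. Its \emph{cost} is the supremum over admissible $\phi$ of the expected number of entries read.
\end{definition}

Every adaptive randomized algorithm that uses shots is a reading procedure. Indeed, given its seed it has countably many possible histories, and we may allot one entry to each.

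\begin{definition}\label{def:crn}
\textbf{CRN oracle.} A CRN oracle of order $r$ and cost $N$ consists of a table and a measurable function $F(x,\xi)$, not depending on $\phi$, with the following properties.
\begin{enumerate}
\item For every admissible $\phi$, the function $F(\cdot,\xi)$ is almost surely $C^r$ on $\R^n$, and $\E_\phi F(x,\xi)=\phi(x)$ for all $x$.
\item For each $x$, a reading procedure of cost at most $N$ outputs $F(x,\xi)$ and its derivatives up to order $r$. Their second moments are bounded uniformly in $x$ and $\phi$.
\end{enumerate}
\end{definition}

We usually omit $\xi$. For $I\subseteq\{1,\dots,n\}$, let $\partial_I=\prod_{j\in I}\partial_j$, and let $D^rf=(\partial_If)_{|I|=r}$ be the vector of mixed derivatives of order $r$. Thus $D^1f=\nabla f$, and $D^2f$ lists the off-diagonal entries of the Hessian. Vectors carry the Euclidean norm, and the tensors $\nabla^kf$ carry the operator norm.

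We compare two quantities:
\begin{align*}
\Cfree_r(n)&=\inf\ N\cdot\sup_\phi\E_\phi\|G-D^r\phi(0)\|^2,\\
\Ccrn_r(n)&=\inf\ N\cdot\sup_{\phi,x}\E_\phi\|D^rF(x)-D^r\phi(x)\|^2 .
\end{align*}
The first infimum is over reading procedures of finite cost $N$ whose output $G$ is unbiased for $D^r\phi(0)$ for all admissible $\phi$. The second is over CRN oracles of order $r$ and finite cost $N$. The ratio $\Ccrn_r/\Cfree_r$ is the price of common random numbers.

\section{A CRN Oracle Built from Independent Shots}\label{sec:algo}

Fix $a>0$ and put $\sigma^2=a/n$. Throughout, $Z\sim\mathcal N(0,I_n)$ and $S\sim\mathrm{Exp}(1)$ are independent. The first step writes $\phi$ exactly as the Gaussian smoothing of another function that can be sampled with one shot.

\begin{lemma}\label{lem:deblur}
For $k\in\Z$ let $c_k=\int_0^1e^{\sigma^2w^2/2}\cos(\pi kw)\,dw$. The numbers $(-1)^kc_ke^{-\sigma^2/2}$ form a probability distribution on $\Z$. Let $M\in\Z^n$ have independent coordinates with this distribution, let $Y$ be a shot at $z+\pi M$, and set
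\begin{equation}\label{eq:mark}
U=e^{a/2}(-1)^{M_1+\dots+M_n}\,Y .
\end{equation}
Then $U^2=e^a$, and $\tilde\phi(z):=\E U$ satisfies $\E\,\tilde\phi(x+\sigma Z)=\phi(x)$ for all $x$.
\end{lemma}

\begin{proof}
The function $q(y)=e^{\sigma^2(1-y)^2/2}$ is convex, and $q'(1)=0$. For $k\ne0$, two integrations by parts give
\[
(-1)^kc_k=\int_0^1q(y)\cos(\pi ky)\,dy=\frac1{(\pi k)^2}\int_0^1q''(y)\,(1-\cos\pi ky)\,dy\ge0 .
\]
Also $c_0>0$ and $c_k=O(k^{-2})$. Hence the Fourier series $\sum_kc_ke^{\ii\pi kw}$ converges absolutely to $e^{\sigma^2w^2/2}$ on $[-1,1]$. Taking $w=1$ proves the first claim. Applying the series in every coordinate gives
\[
\tilde\phi(z)=\sum_{m\in\Z^n}c_{m_1}\cdots c_{m_n}\,\phi(z+\pi m)=\int e^{\sigma^2\|\omega\|^2/2}e^{\ii\langle\omega,z\rangle}\,d\mu(\omega).
\]
Averaging over $z=x+\sigma Z$ cancels the factor $e^{\sigma^2\|\omega\|^2/2}$.
\end{proof}

For the circuits behind \eqref{eq:shift}, only the parity of $M_j$ matters. Each angle is then shifted by $\pi$ with probability about $a/(4n)$.

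The second step shares the Gaussian samples among all points $x$. A \emph{profile} is a smooth function $h:\R\to\R$ that vanishes on $(-\infty,0]$, grows at most polynomially together with its derivatives, and satisfies $\E h(S)=1$. Let the \emph{atoms} $(z_i,b_i)$ form a Poisson process on $\R^n\times(0,\infty)$ with intensity
\begin{equation}\label{eq:intensity}
N(2\pi\sigma^2)^{-n/2}e^{-b}\,dz\,db .
\end{equation}
Give each atom an independent mark $U_i$, obtained from \eqref{eq:mark} with $z=z_i$, and define
\begin{equation}\label{eq:F}
F(x)=\frac1N\sum_iU_i\;h\!\left(b_i-\frac{\|z_i-x\|^2}{2\sigma^2}\right).
\end{equation}
In terms of Definition~\ref{def:table}, the seed consists of the atoms and their shifts, and each atom has one entry in the table.

An atom is \emph{active at $x$} if $b_i>\|z_i-x\|^2/(2\sigma^2)$. Only active atoms contribute to $F$ and its derivatives at $x$. Under the substitution
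\begin{equation}\label{eq:subst}
z=x+\sigma Z,\qquad b=S+\|Z\|^2/2,
\end{equation}
the intensity of the active atoms becomes $N$ times the law of $(Z,S)$. Their number is therefore Poisson with mean $N$, whatever the dimension. The following algorithm generates them on demand.

\begin{algo}[Lazy evaluation of $F$]\label{alg:lazy}
\textbf{Input:} $N>0$, $a>0$, and a profile $h$. Keep a list of marked atoms and a list of past queries, both initially empty. On a query $x$:
\begin{enumerate}
\item \textbf{Propose.} Draw a $\mathrm{Poisson}(N)$ number of independent pairs $(Z,S)$, and turn them into atoms by \eqref{eq:subst}.
\item \textbf{Discard.} Remove every proposed atom that is active at a past query.
\item \textbf{Measure.} Take one shot for each remaining atom, form its mark by \eqref{eq:mark}, and store it.
\item \textbf{Return} the sum \eqref{eq:F} over all stored atoms, with any requested derivatives. Add $x$ to the past queries.
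\end{enumerate}
\end{algo}

We use one family of profiles. Fix $\eta\in(0,1]$ and a smooth nondecreasing $\psi$ with $\psi=0$ on $(-\infty,0]$ and $\psi=1$ on $[\eta,\infty)$. For $r\ge1$, let $h_r$ vanish on $(-\infty,0]$ and have $r$th derivative $\psi/\E\psi(S)$. Integration by parts gives $\E h_r(S)=\E h_r^{(r)}(S)=1$. Since $0\le h_r^{(r)}\le e^\eta$, we have
\begin{equation}\label{eq:profile}
\E\,h_r^{(r)}(S)^2\le e^\eta .
\end{equation}
The \emph{default oracle} uses $a=1$ and $h=h_1$.

\section{Analysis and complexity results}\label{sec:analysis}

Below, $C$ denotes a constant that depends only on $\eta$, and $c>0$ denotes an absolute constant. Both may change from line to line.

\subsection{Variance and shot counts}

\begin{proposition}\label{prop:upper}
The function \eqref{eq:F} is a CRN oracle of every order, with cost $N$, and all its derivatives are unbiased. For every $x$ and $1\le r\le n$,
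\begin{equation}\label{eq:variance}
\E\|D^rF(x)-D^r\phi(x)\|^2=\binom nr\left(\frac na\right)^r\frac{e^a\,\E h^{(r)}(S)^2}{N}.
\end{equation}
Algorithm~\ref{alg:lazy} simulates $F$ exactly for any adaptively chosen queries $x_1,x_2,\dots$. Given the past, the expected number of new shots at $x_k$ is at most
\begin{equation}\label{eq:refresh}
N\min\left\{1,\ \sqrt{\frac{n}{2\pi a}}\ \min_{j<k}\|x_k-x_j\|\right\}.
\end{equation}
For the default oracle, $\E\|\nabla F(x)-\nabla\phi(x)\|^2\le e^{1+\eta}n^2/N$, and for all $x,s\in\R^n$,
\begin{equation}\label{eq:secant}
\E\big\|[\nabla F(x+s)-\nabla F(x)]-[\nabla\phi(x+s)-\nabla\phi(x)]\big\|^2\le\frac{Cn^3\|s\|^2}{N}.
\end{equation}
\end{proposition}

\begin{proof}
The atoms that are active somewhere in the ball $B(x,\rho)$ have, in the variable $Z=(z-x)/\sigma$, the intensity
\begin{equation}\label{eq:near}
N(2\pi)^{-n/2}\exp\left(-\tfrac12(\|Z\|-\rho/\sigma)_+^2\right)dZ .
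\end{equation}
Its mass is finite. So the sum \eqref{eq:F} is almost surely locally finite, and $F$ is smooth.

By Campbell's formulas \cite{Kingman}, a sum $\sum_if_i$ over a marked Poisson process with intensity $\nu$ has mean $\int f\,d\nu$ and variance $\int f^2d\nu$. Together with \eqref{eq:subst} and Lemma~\ref{lem:deblur}, this gives
\[
\E F(x)=\E h(S)\cdot\E\tilde\phi(x+\sigma Z)=\phi(x).
\]
The same formulas show that each derivative of $F$ has a continuous mean, and a second moment that is bounded uniformly in $x$ and $\phi$. By Fubini's theorem along segments, the derivatives are unbiased. For $|I|=r$, an active atom contributes
\[
N^{-1}\sigma^{-r}\,U\,h^{(r)}(S)\prod_{j\in I}Z_j
\]
to $\partial_IF(x)$. Since $U^2=e^a$, the variance formula gives \eqref{eq:variance}.

For a unit vector $v$, an active atom contributes $N^{-1}\sigma^{-2}U\,[h''(S)\langle Z,v\rangle Z-h'(S)v]$ to $\nabla^2F(x)v$. Because $\E\langle Z,v\rangle^2\|Z\|^2=n+2$, the default oracle has $\E\|\nabla^2(F-\phi)(x)v\|^2\le Cn^3/N$. Integrating along the segment from $x$ to $x+s$ proves \eqref{eq:secant}.

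Now consider the algorithm. Given the queries so far and the marked atoms active at them, the other atoms form a Poisson process with intensity \eqref{eq:intensity} on the unexplored region. This follows by induction: given the past, the next query is fixed, and the restrictions of a Poisson process to disjoint sets are independent. Steps 1--3 sample exactly the part of this process that is active at the new query.

Finally, let $p$ be the density of $\sigma Z$. The atoms active at $x_k$ but not at $x_j$ have total intensity
\[
N\int\big(p(z-x_k)-p(z-x_j)\big)_+dz=N\,\mathbb P\left(|Z_1|\le\frac{\|x_k-x_j\|}{2\sigma}\right)\le\frac{N\|x_k-x_j\|}{\sigma\sqrt{2\pi}} .
\]
This proves \eqref{eq:refresh}.
\end{proof}

Formula \eqref{eq:variance} displays a trade-off. A narrow Gaussian makes the weights steep, which costs $a^{-r}$. A wide one is harder to undo, which costs $e^a$. The best choice is $a=r$. We show next that, for large $n$, no other construction does better.

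\subsection{General framework for lower bounds}

Write $\E_0$ for the expectation when $\phi=0$, so that all shots are fair coins. Consider a reading procedure with output $G\in\R^m$, and let $\mathcal R$ be the set of indices it reads. For bounded measurable $v:\R^n\to\R^m$, define
\[
\Gamma(G,v)=\E_0\sum_{i\in\mathcal R}Y_i\langle G,v(\theta_i)\rangle,\qquad
\Gamma_L(G,v)=\sum_{i=1}^L\E_0\big[Y_i\langle G,v(\theta_i)\rangle\big].
\]
The second expression does not refer to $\mathcal R$. This will let us combine procedures that read different entries of the same table.

\begin{lemma}\label{lem:score}
Suppose that the procedure has cost at most $N<\infty$ and that $\sup_\phi\E_\phi\|G\|^2<\infty$.
\begin{enumerate}
\item[(a)] We have $\Gamma_L(G,v)\to\Gamma(G,v)$ as $L\to\infty$. Both $|\Gamma_L(G,v)|$ and $|\Gamma(G,v)|$ are at most $(N\,\E_0\|G\|^2)^{1/2}\sup_\theta\|v(\theta)\|$.
\item[(b)] If the components $v_k$ are admissible, then $\Gamma(G,v)=\sum_{k}\frac{d}{dt}\E_{tv_k}G_k\big|_{t=0}$.
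\end{enumerate}
\end{lemma}

This is a sequential Cram\'er--Rao inequality. Appendix~\ref{app:score} proves it without further regularity assumptions.

The hard objectives are small multiples of translates of
\[
u(x)=\prod_{j=1}^n\cos x_j ,
\]
which is the mean parity of $n$ separately rotated qubits. For $r=1$, the ordinary Cram\'er--Rao bound uses the field $-\nabla u/n$, which has divergence $u$ and supremum norm $1/n$. The next lemma gives a field with the same divergence and supremum norm at most $1/(\sqrt e\,(n-1))$.

\begin{lemma}\label{lem:field}
Let $r\ge1$ and $n\ge2r$. There is a measurable $W=(W_I)_{|I|=r}$ on $\R^n$ such that $\sum_I\partial_IW_I=u$ in the sense of distributions, and
\begin{equation}\label{eq:W}
\sup_x\|W(x)\|^2\le\frac{r!\,(r/e)^r}{(n-2r+1)^{2r}} .
\end{equation}
\end{lemma}

\begin{proof}
Let $Q=[-\pi/2,\pi/2)^n$. We define functions on $Q$ by formulas that are smooth on its closure, and extend them to $\R^n$ by the rule $f(x+\pi e_j)=-f(x)$ for all $j$. The function $u$ obeys this rule.

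Suppose that such a function $f$ is even on $Q$ in each coordinate from a set $J$. For $j\in J$ and $x\in Q$, put
\[
(P_{J,j}f)(x)=x_j\int_0^1t^{|J|-1}f(tx_J,x_{J^c})\,dt ,
\]
as in the Poincar\'e lemma. Inside $Q$,
\begin{equation}\label{eq:poincare}
\sum_{j\in J}\partial_jP_{J,j}f=\int_0^1\frac d{dt}\left[t^{|J|}f(tx_J,x_{J^c})\right]dt=f .
\end{equation}
The function $P_{J,j}f$ is odd in $x_j$. Its extension is therefore continuous across the faces orthogonal to $e_j$, so its distributional derivative $\partial_j$ has no surface term. Hence \eqref{eq:poincare} holds on $\R^n$ in the sense of distributions. Moreover, $P_{J,j}f$ is even in the coordinates from $J\setminus\{j\}$, so the step can be repeated with that set.

For distinct indices $j_1,\dots,j_r$, let $J_k=\{1,\dots,n\}\setminus\{j_1,\dots,j_{k-1}\}$ and
\[
V_{j_1\dots j_r}=P_{J_r,j_r}\cdots P_{J_1,j_1}u .
\]
Let $W_I$ be the sum of these functions over the $r!$ orderings of $I$. Applying \eqref{eq:poincare} $r$ times gives $\sum_I\partial_IW_I=u$.

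It remains to bound $W$ on $Q$. Unwinding the definition gives
\[
V_{j_1\dots j_r}(x)=x_{j_1}\cdots x_{j_r}\int_{[0,1]^r}u(y)\prod_{k=1}^rt_k^{\,n-k}\,dt ,
\]
where $y_{j_k}=t_1\cdots t_k\,x_{j_k}$ and $y_j=t_1\cdots t_r\,x_j$ for all other $j$. Put $T=t_1\cdots t_r$. Since $0\le\cos w\le e^{-w^2/2}$ for $|w|\le\pi/2$, we have $0\le u(y)\le e^{-T^2\|x\|^2/2}$. Also $\sum_{|I|=r}\prod_{j\in I}x_j^2\le\|x\|^{2r}/r!$. Using $\max_{\rho\ge0}\rho^re^{-\rho^2/2}=(r/e)^{r/2}$ with $\rho=T\|x\|$, we obtain
\begin{align*}
\|W(x)\|&\le\sqrt{r!}\int_{[0,1]^r}\|x\|^re^{-T^2\|x\|^2/2}\prod_kt_k^{\,n-k}\,dt\\
&\le\sqrt{r!}\,(r/e)^{r/2}\prod_{k=1}^r\int_0^1t^{\,n-k-r}\,dt .
\end{align*}
Each of the last integrals is at most $1/(n-2r+1)$.
\end{proof}

\subsection{The price of common random numbers}

\begin{theorem}\label{thm:price}
Let $r\ge1$ and $n\ge2r$. Then $\Cfree_r(n)=\binom nr^2$, and
\[
\left(\frac er\right)^r\frac{(n-2r+1)^{2r}}{r!}\ \le\ \Ccrn_r(n)\ \le\ \left(\frac er\right)^rn^r\binom nr .
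\]
In particular, $e(n-1)^2\le\Ccrn_1(n)\le en^2$, and for each fixed $r$,
\[
\lim_{n\to\infty}\frac{\Ccrn_r(n)}{\Cfree_r(n)}=\frac{r!\,e^r}{r^r}.
\]
\end{theorem}

\begin{proof}
\emph{Without CRNs.} The Fourier series of the triangle wave gives, for $|w|\le1$,
\[
\ii w=\sum_{k\in\Z}\frac{4(-1)^k}{\pi^2(2k+1)^2}\,e^{\ii w(2k+1)\pi/2},
\]
and the absolute values of the coefficients sum to $1$; see also \cite{Boas,Banchi}. Applying this in each coordinate of $I$ expresses $\partial_I\phi(0)$ as the mean of one signed shot at a random point. Choose $I$ uniformly, output $\binom nr$ times this signed shot in entry $I$, and output zero in the other entries. This estimator is unbiased, has cost $1$, and has second moment $\binom nr^2$.

For the converse, let $u_I(\theta)=\prod_{j\in I}\sin\theta_j\prod_{j\notin I}\cos\theta_j$ and $v=(u_I)_{|I|=r}$. Then $\|v\|^2\le\prod_j(\sin^2\theta_j+\cos^2\theta_j)=1$ and $\partial_Iu_I(0)=1$. For an unbiased $G$ with bounded mean-square error, Lemma~\ref{lem:score} gives $\binom nr=\Gamma(G,v)\le(N\,\E_0\|G\|^2)^{1/2}$.

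\emph{Upper bound with CRNs.} Take $a=r$ and $h=h_r$ in \eqref{eq:variance}, use \eqref{eq:profile}, and let $\eta\to0$.

\emph{Lower bound with CRNs.} Let $F$ be any CRN oracle of order $r$ and cost $N$, and put $A=\sup_x\E_0\|D^rF(x)\|^2$. The objective $t\,u(\cdot-x)$ is admissible for $|t|\le1$ and takes the value $t$ at $x$. Unbiasedness and Lemma~\ref{lem:score}(b) give
\begin{equation}\label{eq:one}
\Gamma\big(F(x),u(\cdot-x)\big)=1\quad\text{for every }x .
\end{equation}

Let $\chi$ be a smooth, compactly supported probability density. Almost surely $\chi F$ is a compactly supported $C^r$ function. So Lemma~\ref{lem:field} gives, for every $i$,
\[
\int\chi(x)F(x)\,u(\theta_i-x)\,dx=\int\big\langle D^r(\chi F)(x),W(\theta_i-x)\big\rangle\,dx .
\]
Multiply by $Y_i$, take $\E_0$, and sum over $i\le L$. Fubini's theorem applies because the second moments are bounded, and we get
\[
\int\chi(x)\,\Gamma_L\big(F(x),u(\cdot-x)\big)\,dx=\int\Gamma_L\big(D^r(\chi F)(x),W(\cdot-x)\big)\,dx .
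\]
By \eqref{eq:one}, Lemma~\ref{lem:score}(a), and dominated convergence, the left side tends to $1$. The vector $D^r(\chi F)(x)$ is computed by the reading procedure at $x$, so Lemma~\ref{lem:score}(a) also bounds the right side. Thus
\[
1\le\sqrt N\,\sup\|W\|\int\big(\E_0\|D^r(\chi F)(x)\|^2\big)^{1/2}dx .
\]
Replace $\chi$ by $R^{-n}\chi(\cdot/R)$ and let $R\to\infty$. In the Leibniz expansion of $D^r(\chi F)$, each term that differentiates $\chi$ contributes $O(1/R)$ to the integral. The remaining term contributes at most $\sqrt A$. Hence $NA\ge1/\sup\|W\|^2$, and \eqref{eq:W} completes the proof.
\end{proof}

The dependence on the step length in Proposition~\ref{prop:upper} is also of optimal order, even among estimators that do not come from a sample function.

\begin{proposition}\label{prop:orders}
Let $n\ge2$. There is a unit vector $w$ with the following properties.
\begin{enumerate}
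\item[(a)] If $s$ is a multiple of $w$ with $\|s\|\le n^{-1/2}$, then every unbiased estimator of $\nabla\phi(s)-\nabla\phi(0)$ of cost $N$ has worst-case mean-square error at least $cn^3\|s\|^2/N$.
\item[(b)] For each integer $1\le K\le n/2$ there are $K$ points on the line $\R w$, with consecutive distances at most $9/\sqrt n$, such that estimating all $K$ gradients without bias, each with mean-square error at most $8n^2/N$, has cost at least $cKN$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:orders}.

\subsection{Deterministic quasi-Newton methods}

A solver chooses its queries after seeing values of $F$, so bounds at fixed points are not enough. The next result shows that uniform gradient accuracy costs only a logarithmic factor more than accuracy at one point.

\begin{theorem}\label{thm:uniform}
Let $F$ be the default oracle, and let $B$ be a ball of radius at most $R$, where $R\ge1$. Let $\delta\in(0,1)$, $N\ge3$, and $\Lambda=n\ln(RN)+\ln(1/\delta)$. If $N\ge8\Lambda$, then with probability at least $1-\delta$,
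\[
\sup_{x\in B}\|\nabla^kF(x)-\nabla^k\phi(x)\|\le C\,n^{k/2}\sqrt{\Lambda/N}\qquad\text{for }k=0,1,2 .
\]
\end{theorem}

The proof is in Appendix~\ref{app:uniform}. With $N$ of order $n^2/\varepsilon^2$ up to logarithms, every $\varepsilon$-stationary point of $F$ in $B$ is a $2\varepsilon$-stationary point of $\phi$, however it was found. For $2\pi$-periodic objectives, $R=\pi\sqrt n$ covers a full period cell.

We illustrate the consequences with BFGS. By \emph{standard BFGS} we mean the method with any positive definite initial matrix and a Wolfe line search that has sufficient-decrease constant below $1/2$ and takes the unit step whenever it is acceptable. On a smooth strongly convex function, this method converges Q-superlinearly from any starting point \cite{Powell}; see also \cite[Section 6.4]{NW}.

\begin{corollary}\label{cor:bfgs}
Suppose that $\nabla\phi(x^*)=0$ and $\nabla^2\phi\succeq\beta I$ on the closed ball $B=B(x^*,\rho)$, where $\beta>0$ and $0<\rho\le1$. Take $F$ and $\Lambda$ as in Theorem~\ref{thm:uniform} with $R=1$, and let
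\[
N\ge C\Lambda\max\{1,\ n^2/\beta^2,\ n/(\beta\rho)^2\}.
\]
With probability at least $1-\delta$, the function $F$ has a unique minimizer $\hat x$ over $B$, and
\[
\phi(\hat x)-\phi(x^*)\le\frac{Cn\Lambda}{\beta N}.
\]
On the same event, every run of standard BFGS on $F$ whose queries stay in $B$ converges Q-superlinearly to $\hat x$ and takes only finitely many shots.
\end{corollary}

\begin{proof}
On the event of Theorem~\ref{thm:uniform}, we have $\nabla^2F\succeq(\beta/2)I$ and $\|\nabla F-\nabla\phi\|\le\gamma$ on $B$, where $\gamma=C\sqrt{n\Lambda/N}<\beta\rho$. On the boundary of $B$,
\[
\langle\nabla F(x),x-x^*\rangle\ge\beta\rho^2-\gamma\rho>0 .
\]
So the unique minimizer $\hat x$ is interior, and $\|\nabla\phi(\hat x)\|\le\gamma$. Strong convexity gives $\phi(\hat x)-\phi(x^*)\le\gamma^2/(2\beta)$.

The restriction of $F$ to $B$ has a smooth strongly convex extension to $\R^n$. To obtain one, choose a slightly larger closed ball $B'$ on which $\nabla^2F\succ0$, and multiply $F$ by a cutoff equal to $1$ on $B'$. Then add a large multiple of a smooth convex function that vanishes on $B$ and is strongly convex outside $B'$. A run that stays in $B$ is also a run on this extension, so the cited theorem applies. Finally, by \eqref{eq:near}, only finitely many atoms are active anywhere in $B$.
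\end{proof}

The superlinear convergence is to $\hat x$ and not to $x^*$. As in any sample-average method, the remaining error is statistical and is controlled by $N$. By \eqref{eq:refresh}, a solver whose queries trace a path of expected length $\ell$ takes at most $N(1+\ell\sqrt{n/2\pi})$ shots in expectation, regardless of how many queries it makes.

\section{Conclusion}\label{sec:conclusion}

We constructed a smooth, exactly unbiased sample function for variational quantum objectives from independent shots. Its gradients cost a factor $e$ more than those of the parameter-shift rule, and no sample function does asymptotically better. The corresponding factor for mixed derivatives of order $r$ is $r!\,e^r/r^r$.

The results have limits. The lower bounds concern exactly unbiased schemes with black-box access, and they are worst-case over circuits. The upper bounds scale with the range of an outcome, which may be much larger than its standard deviation. Algorithm~\ref{alg:lazy} takes each shot at a different parameter value, which is expensive on hardware that loads parameters slowly, and it assumes that the device does not drift. We have not tested it numerically.

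\appendix

\section{Proof of Lemma~\ref{lem:score}}\label{app:score}

\begin{proof}
(a) When $\phi=0$, each newly uncovered entry is a fair coin given the past. For uniformly bounded vectors $w_i$ determined by the seed, orthogonality of martingale increments and $\E_0|\mathcal R|\le N$ give
\begin{equation}\label{eq:wald}
\E_0\Big\|\sum_{i\in\mathcal R}Y_iw_i\Big\|^2=\E_0\sum_{i\in\mathcal R}\|w_i\|^2 .
\end{equation}
Flipping $Y_i$ preserves the law of the table. If $i\notin\mathcal R$, it changes neither $\mathcal R$ nor $G$. Hence the event $i\notin\mathcal R$ contributes zero to the $i$th term of $\Gamma_L$, and
\[
\Gamma_L(G,v)=\E_0\Big\langle G,\sum_{i\in\mathcal R,\ i\le L}Y_iv(\theta_i)\Big\rangle .
\]
Both bounds follow from \eqref{eq:wald} and the Cauchy--Schwarz inequality. The same argument for the indices $i>L$ proves convergence, because $\E_0|\{i\in\mathcal R:i>L\}|\to0$.

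(b) It suffices to treat $m=1$. Write $\E_t$ for $\E_{tv}$, where $|t|\le1/2$. Put $\tau=|\mathcal R|$ and $A=\sup_\phi\E_\phi G^2$. Let $\mathcal F_K$ be generated by the seed and the first $\min\{K,\tau\}$ entries read, whose indices form the set $\mathcal R_K$. Let $G^K=\E_0[G\mid\mathcal F_K]$.

On $\mathcal F_K$, the likelihood ratio of $tv$ against $0$ is
\[
\prod_{i\in\mathcal R_K}(1+tY_iv(\theta_i))\le(1+|t|)^K .
\]
Thus $\E_tG^K$ is a polynomial in $t$, and its derivative at $0$ is $\E_0[G\sum_{i\in\mathcal R_K}Y_iv(\theta_i)]$. The martingale in this expression converges in $L^2$, so the derivative tends to $\Gamma(G,v)$ as $K\to\infty$.

For the remainder we use, for probability laws $P$ and $P'$,
\[
|\E_PG-\E_{P'}G|^2\le2\,(\E_PG^2+\E_{P'}G^2)\,\mathrm{KL}(P\|P').
\]
This follows from Cauchy--Schwarz and $\int(\sqrt{dP}-\sqrt{dP'})^2\le\mathrm{KL}(P\|P')$. Apply it to the laws of the rest of the transcript given $\mathcal F_K$, under $0$ and under $tv$. Each further entry adds $-\frac12\ln(1-t^2v(\theta_i)^2)\le t^2$ to the divergence, so the divergence is at most $t^2\,\E_0[(\tau-K)_+\mid\mathcal F_K]$. Taking $\E_t$ and using Cauchy--Schwarz again gives
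\[
|\E_t(G-G^K)|\le2|t|\,(1+|t|)^K\sqrt{A\,\E_0(\tau-K)_+}\, .
\]
Divide by $|t|$, let $t\to0$, and then let $K\to\infty$. Since $\E_0G=\E_0G^K$ and $\E_0\tau<\infty$, the claim follows.
\end{proof}

\section{Proof of Proposition~\ref{prop:orders}}\label{app:orders}

\begin{proof}
Let $m=\lfloor n/2\rfloor$ and $d=n-m$, and write $\theta=(\theta',\theta'')\in\R^m\times\R^d$. Put $w=(0,\mathbf 1)/\sqrt d$. For $j\le m$, let $f_j(\theta')=\sin\theta'_j\prod_{l\ne j}\cos\theta'_l$. Then $\sum_jf_j^2\le1$ and $\partial_jf_j(0)=1$.

(a) The functions $v_j=f_j(\theta')\sin(\theta''_1+\dots+\theta''_d)$ are admissible, and $\|v\|\le1$. For $s=\lambda w$,
\[
\partial_jv_j(s)-\partial_jv_j(0)=\sin(\sqrt d\,\lambda).
\]
Apply Lemma~\ref{lem:score} to the first $m$ entries $G$ of the estimator. Since $\sqrt d\,|\lambda|\le1$, it gives
\[
N\,\E_0\|G\|^2\ge m^2\sin^2(\sqrt d\,\lambda)\ge cn^3\lambda^2 .
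\]

(b) For $0\le k\le d$, let $x_k=(0,\frac{2\pi k}{d+1}\mathbf 1)$. Consecutive points are at distance $2\pi\sqrt d/(d+1)\le9/\sqrt n$. Define
\[
q_k(\theta'')=\frac1{(d+1)^2}\left|\sum_{l=0}^d\exp\Big(\ii(\theta''_1+\dots+\theta''_l)-\frac{2\pi\ii kl}{d+1}\Big)\right|^2 .
\]
These nonnegative functions have frequencies in $\{-1,0,1\}^d$. They sum to $1$ by Parseval's identity, and $q_k(x_k'')=1$. So the functions $v_{jk}=f_jq_k$, for $j\le m$ and $k<K$, are admissible and satisfy $\|v\|\le1$ and $\partial_jv_{jk}(x_k)=1$.

Let $G_{jk}$ be the estimate of $\partial_j\phi(x_k)$, and let $N'$ be the total cost. Lemma~\ref{lem:score} gives $(Km)^2\le N'\cdot8Kn^2/N$. Hence $N'\ge cKN$.
\end{proof}

\section{Proof of Theorem~\ref{thm:uniform}}\label{app:uniform}

\begin{proof}
Here $\sigma=n^{-1/2}$ and $N\ge n$. The profile satisfies $0\le h(S)\le e^\eta S$, and $h'$, $h''$, $h'''$ are bounded.

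\emph{One point.} Fix $x$, a unit vector $v$, and $k\in\{0,1,2\}$. An active atom contributes $N^{-1}\sigma^{-k}X$ to the $k$th derivative of $F$ along $v$. For $k=0,1,2$ respectively, $X$ equals
\[
Uh(S),\qquad Uh'(S)\langle Z,v\rangle,\qquad U\big[h''(S)\langle Z,v\rangle^2-h'(S)\big].
\]
In each case $\E e^{|X|/C}\le2$. The centered Poisson sum $\sum_iX_i-N\E X$ therefore has log moment generating function
\[
N\,\E(e^{tX}-1-tX)\le CNt^2\qquad\text{for }|t|\le1/C .
\]
By Chernoff's bound, for $0<\lambda\le N$ its absolute value exceeds $C\sqrt{N\lambda}$ with probability at most $2e^{-\lambda}$. The unit sphere has a $\frac14$-net of at most $9^n$ points, which determines the norm of a vector or symmetric matrix within a factor $2$. So, except with probability $6\cdot9^ne^{-\lambda}$,
\begin{equation}\label{eq:point}
\|\nabla^k(F-\phi)(x)\|\le C\sigma^{-k}\sqrt{\lambda/N}\qquad\text{for }k=0,1,2 .
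\end{equation}

\emph{A small ball.} Let $\rho=\sigma/N^2$. The intensity \eqref{eq:near} is at most the standard Gaussian density times
\[
Ne^{\|Z\|/N^2}\le Ne^{1+\|Z\|^2/(4n)} .
\]
Its total mass is at most $Ne(1-\frac1{2n})^{-n/2}\le4N$. Its mass on $\{\|Z\|^2>32N\}$ is at most
\[
Ne\cdot e^{-4N}\,\E e^{3\|Z\|^2/8}=Ne\cdot2^ne^{-4N}\le e^{-N}.
\]
Thus, except with probability $2e^{-N}$, at most $12N$ atoms are active somewhere in $B(x,\rho)$, and all of them have $\|Z\|^2\le32N$.

On this event, differentiating \eqref{eq:F} gives $\|\nabla^jF\|\le C\sigma^{-j}N^{3/2}$ on $B(x,\rho)$ for $j=1,2,3$. Also $\|\nabla^j\phi\|\le C\sigma^{-j}$, because $\phi$ is the Gaussian smoothing of $\tilde\phi$ and $|\tilde\phi|\le\sqrt e$. Hence $\nabla^k(F-\phi)$ varies by at most $C\sigma^{-k}N^{-1/2}$ on $B(x,\rho)$ for $k=0,1,2$.

\emph{Union bound.} Cover $B$ by at most $(3R\sqrt n\,N^2)^n$ balls of radius $\rho$, and take $\lambda=8\Lambda\le N$. The probability that \eqref{eq:point} fails at some center, or that the variation bound fails on some ball, is at most
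\[
8\,(27RN^{5/2})^n\,e^{-8\Lambda}\le(RN)^{8n}e^{-8\Lambda}\le\delta .
\]
Adding the two bounds proves the theorem.
\end{proof}

\end{document}
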